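# Universal Induction from Incomputable Sources: Confidence and Convergence Theorems

Claude

*Autonomous unpublished manuscript*

We will study Solomonoff's universal distribution for unordered sets when the data are $n$ independent samples from an arbitrary, possibly incomputable, distribution on finite strings. The usual error bound depends on the complexity of the source and may then be infinite. We obtain bounds that depend instead on the complexity of the question asked about the source.

First, with high probability, no simple, effectively open, true property of the source gets very small posterior probability, while every property strongly rejected by a simple test does. Posterior probabilities are thus valid and nearly optimal significance levels, up to factors polynomial in $n$ and exponential in the description lengths involved. Second, for every computable pseudometric, the posterior concentrates near the source at the minimax sample size, up to a factor $O(\log n)$ and a constant loss of accuracy. Third, on every data set, the predictions match the observed mean of each bounded computable statistic to within $O(\sqrt{\log\log n/n})$. The last two bounds also include the description length of the problem. Of Solomonoff's two solutions to operator induction, the first has these guarantees and the second violates the confidence theorem.

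*Keywords: algorithmic probability, universal distribution, incomputable source, credible interval, confidence interval, minimax estimation, grammatical induction, operator induction*

## 1. INTRODUCTION

Solomonoff [1] gave universal distributions for three kinds of data: sequences, unordered sets, and sets of questions with answers. Each has a convergence theorem, in which the total expected error is bounded by the length of a program for the source [1, 2]. A recent treatment of unordered data has the same form [3].

The examples that motivate these methods, such as sentences of a natural language, need not come from a source with any program. What we want to know about them, however, is usually simple. Are two features independent? What is the entropy? How often does a certain construction occur? We will show that for unordered sets it is enough for the question to be simple.

Some things are known about incomputable sources. The universal sequence predictor has small cumulative loss on smooth parametric families [4], and it learns computable deterministic patterns inside arbitrary sequences [5, 6]. Minimum description length estimators converge when the source is well approximated in relative entropy by describable distributions [7]. These results do not say whether the probability given to a proposition *about the source* can be trusted.

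There are reasons for doubt. On a countable sample space, a topologically typical prior is inconsistent at a typical source [8]. It does not suffice that the universal prior dominates good priors, since mixing a single point mass into a consistent prior can make it inconsistent [9]. Posteriors can also be highly confident of false propositions [10]. General theorems on the frequentist validity of posteriors therefore assume a relation between the prior and the source [11, 12].

We need no such assumption. Our first theorem says that for any source of independent, identically distributed strings, with high probability the sample $x$ gives

$$\text{posterior probability of } B\;\ge\; c\,2^{-K(B\mid x)-K(n)}$$

for all true, effectively open properties $B$ at once. The lengths of the strings, the entropy of the source and its complexity do not appear. A companion upper bound shows that the posterior rejects whatever a simple test strongly rejects. We then show that the same posterior is nearly minimax for every computable pseudometric, even against incomputable estimators.

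Priors with frequentist properties have been built for one problem at a time, to give coverage for a chosen parameter [13] or to turn a chosen Bayes factor into a test [14, 15]. Profile maximum likelihood handles many symmetric properties with one estimator, at a cost of $e^{O(\sqrt n)}$ in error probability [16]. Bauwens [17] proposed ratios of universal semimeasures as tests of composite hypotheses. Here the prior is the one Solomonoff already gave, and it serves for all simple problems and all sources together.

Our main tool is a covering lemma. Its closest ancestors are Ryabko's greedy construction of Bayesian mixtures [18] and the on-line covering arguments of algorithmic statistics [19, 20].

Section 2 defines the universal posterior and proves the lemma.

Section 3 gives the confidence theorems.

Section 4 gives convergence theorems for estimation and prediction.

Sections 5 and 6 treat sequences and operator induction.

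## 2. INDUCTION ON UNORDERED SETS

### 2.1. The universal posterior

Let $X$ be the set of finite binary strings, which may encode numbers or pairs. Let $\Delta$ be the set of all probability distributions on $X$, with the total variation distance. A *source* is any $P\in\Delta$. The data $x=(x_1,\dots,x_n)$, $n\ge1$, have probability $P^n(x)=\prod_iP(x_i)$. The distributions with finite support and rational values form a dense subset $\Delta_0$.

A semimeasure $\nu$ is a nonnegative function with total mass $|\nu|\le1$. It is *enumerable* if it is the limit of a computable nondecreasing sequence of rational functions of finite support, called its stages. To *cut off* an enumeration at $a$ is to freeze it just before its mass would exceed $a$. This changes nothing if the final mass is at most $a$.

Let $\nu_1,\nu_2,\dots$ be a standard list of all enumerable semimeasures on $X$, with one entry for each program. Any uniformly enumerable family can be translated into indices by a computable one-to-one map. Let $K$ be prefix complexity, put $w_j=2^{-K(j)}$, and write $\bar\nu_j=\nu_j/|\nu_j|$ when $\nu_j\ne0$. For $B\subseteq\Delta$ define

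$$\xi(x)=\sum_jw_j\nu_j^n(x),\qquad \xi_B(x)=\sum_{j:\ \bar\nu_j\in B}w_j\nu_j^n(x),\qquad \Pi(B\mid x)=\frac{\xi_B(x)}{\xi(x)}. \tag{1}$$

Then $\xi$ is the universal distribution of [1, equation (6)] in its enumerable form, and $\Pi$ is its posterior. We also write $\Pi(j\mid x)=w_j\nu_j^n(x)/\xi(x)$.

Logarithms are binary. The letters $c,C$ denote positive constants that depend only on the reference machine and the list, and may change between formulas. The complexity of a computable or enumerable object is the least complexity of a program for it.

We use the coding theorem [21] in the following form. If a fixed algorithm enumerates a semimeasure $\rho$ from the finite objects $a$ and $z$, then

$$\rho(y)\le C\,2^{K(a\mid z)}\,2^{-K(y\mid z)}. \tag{2}$$

Put $m_n(x)=2^{-K(x\mid n)}$ for $x\in X^n$. Since $\xi$ is an enumerable semimeasure on $X^n$,

$$\xi(x)\le C\,m_n(x). \tag{3}$$

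Each $\tau\in\Delta_0$ has an index of weight at least $c\,2^{-K(\tau)}$. So if a fixed algorithm enumerates a semimeasure $\pi$ on $\Delta_0$ from $a$, then for every $B$,

$$\sum_{\tau\in B\cap\Delta_0}\pi(\tau)\tau^n(x)\le C\,2^{K(a)}\,\xi_B(x). \tag{4}$$

### 2.2. A covering lemma

The classical proofs bound $\xi$ from below by the term belonging to the source. What can be done when there is no such term?

We search for a rational distribution whose samples too often get less probability than a target $\rho$, and give that distribution a little more weight. The lemma shows that this can go on indefinitely with total weight at most 1. The relation $\sim$ and the sets $G_y$ are needed only in Section 4. Until then all pairs are related and $G_y=\Delta_0$.

**Lemma.** Let $Y$ be a decidable set of finite objects, $\rho$ an enumerable semimeasure on $Y$, and $\alpha>0$ rational. Let $p_\sigma:Y\to[0,1]$ be enumerable uniformly in $\sigma\in\Delta_0$, and let $\sim$ be a decidable relation on $\Delta_0$.

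IF there are sets $G_y\subseteq\Delta_0$, not necessarily effective, such that

- (i) $\tau\sim\sigma$ whenever $\tau,\sigma\in G_y$, and
- (ii) $\sum_{y:\ \sigma\notin G_y}p_\sigma(y)\le\alpha/2$ for every $\sigma$,

THEN from $\alpha$ and programs for $\rho$, $p$ and $\sim$ we can enumerate a semimeasure $\pi$ on $\Delta_0$ such that, for every $\sigma$,

$$\sum_{y\in D_\sigma}p_\sigma(y)\le\alpha,\qquad\text{where } D_\sigma=\Big\{y:\ \sum_{\tau\sim\sigma}\pi(\tau)p_\tau(y)<\frac\alpha4\,\rho(y)\Big\}. \tag{5}$$

*Proof.* We keep rational numbers $\pi(\tau)$ and $g(\tau,y)$, initially zero. Visit every pair $(\sigma,F)$, with $F\subseteq Y$ finite and nonempty, infinitely often. At step $t$, using the $t$th stages $p_{\sigma,t}$ and $\rho_t$, check whether

$$\sum_{y\in F}p_{\sigma,t}(y)>\alpha\qquad\text{and}\qquad\sum_{\tau\sim\sigma}g(\tau,y)<\frac\alpha4\,\rho_t(y)\ \text{ for all }y\in F.$$

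Only finitely many entries are nonzero, so this is decidable. If both conditions hold, put $\eta=(\alpha/4)\min_{y\in F}\rho_t(y)$. Add $\eta$ to $\pi(\sigma)$, and add $\eta\,p_{\sigma,t}(y)$ to $g(\sigma,y)$ for each $y\in F$.

To bound $|\pi|$, consider $h(y)=\sum_{\tau\in G_y}g(\tau,y)$. It increases only when $y\in F$ and $\sigma\in G_y$. By (i), it is then less than $(\alpha/4)\rho(y)$ before the step. The increase is also at most $(\alpha/4)\rho(y)$. Hence $\sum_yh(y)\le\alpha/2$ at all times.

By (ii), a step that adds $\eta$ to $|\pi|$ adds at least $\eta\alpha/2$ to $\sum_yh(y)$. Therefore $|\pi|\le1$.

Suppose (5) fails for $\sigma$. Choose a finite $F\subseteq D_\sigma$ with $\sum_{y\in F}p_\sigma(y)>\alpha$. We always have $g(\tau,y)\le\pi(\tau)p_\tau(y)$. So both conditions hold at every sufficiently late visit to $(\sigma,F)$, with $\eta$ bounded away from zero. This contradicts $|\pi|\le1$. ∎

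## 3. CONFIDENCE THEOREMS

### 3.1. True properties

A property $B\subseteq\Delta$ is *effectively open* if it is the union of an enumerable family of open balls with centers in $\Delta_0$ and rational radii. Write $B_b$ for the property given by program $b$. An example is "the mean of this bounded computable statistic exceeds 1/3".

Some properties, such as independence of two coordinates, are not open. We say that a program $e$ *lists* $B$ if it enumerates a subset of $B\cap\Delta_0$ that is dense in $B$.

For an integer $k\ge1$ put

$$s=k+K(n,k).$$

For fixed $k$, $2^s=O(n\log^2n)$.

How small can the posterior probability of a true property be? Apart from the factor $2^{-s}$, it is bounded below by the algorithmic probability of the property itself.

**Theorem 1.** Let $P$ be any source.

(a) With $P^n$-probability at least $1-2^{-k}$, every effectively open $B$ containing $P$ satisfies

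$$\Pi(B\mid x)\ge c\,2^{-s-K(B\mid x)}. \tag{6}$$

(b) If $e$ lists $B$ and $P\in B$, then $\Pi(B\mid x)\ge c\,2^{-s-K(e)}$ with $P^n$-probability at least $1-2^{-k}$.

*Proof.* For (a), apply the lemma with $\alpha=2^{-k}$, with $Y$ the set of pairs $(x,b)$ where $x\in X^n$, and with

$$\rho(x,b)=m_n(x)\,2^{-K(b\mid x)},\qquad p_\sigma(x,b)=\sigma^n(x)\,\mathbf 1[\sigma\in B_b].$$

All pairs are related, so $D_\sigma$ is a set $D$ that does not depend on $\sigma$. For every $\sigma\in\Delta_0$,

$$\sum_{(x,b)\in D}\sigma^n(x)\,\mathbf 1[\sigma\in B_b]\le2^{-k}.$$

The same inequality holds for $P$. To see this, take finitely many pairs in $D$ with $P\in B_b$, and let $\sigma$ tend to $P$. Eventually $\sigma$ lies in all these open sets, and $\sigma^n(x)\to P^n(x)$.

Call $x$ *good* if there is no $b$ with $P\in B_b$ and $(x,b)\in D$. We have shown that $x$ is good with probability at least $1-2^{-k}$. The semimeasure $\pi$ was enumerated from $(n,k)$. So for good $x$ and every effectively open $B\ni P$, (4) gives

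$$\xi_B(x)\ge c\,2^{-s-K(B\mid x)}\,m_n(x). \tag{7}$$

Dividing by $\xi(x)$ and using (3) gives (6).

For (b), take $Y=X^n$ and $\rho=m_n$. Let $p_\sigma=\sigma^n$ if $e$ enumerates $\sigma$, and $p_\sigma=0$ otherwise. The set $D$ has probability at most $2^{-k}$ under every listed $\sigma$, and hence under their limit $P$. Now $\pi$ is enumerated from $(e,n,k)$, and we finish with (4) and (3) as before. ∎

Thus rejecting $B$ when its posterior falls below the stated threshold is a test of level $2^{-k}$, valid for every source in $B$. In part (a) the property may be chosen after seeing the data, and we pay only for the part of its description that the data do not supply.

The dependence on $n$ in (6) is nearly the best possible. Let $B^{(n)}$ say that the string 1 has probability strictly between $2^{-n-1}$ and $2^{-n}$. Take a source in $B^{(n)}$ that otherwise emits the string 0. With probability at least $1-n2^{-n}$ the sample is $z_n=(0,\dots,0)$, and $K(B^{(n)}\mid z_n)\le C$. The sets $B^{(n)}$ are disjoint and $\xi(z_n)\ge c$, so $\sum_n\Pi(B^{(n)}\mid z_n)\le C$. Hence $\Pi(B^{(n)}\mid z_n)<1/(n\log n)$ infinitely often.

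### 3.2. False properties

Theorem 1 would be of little use if the posterior never rejected anything. In fact it accepts the verdict of every simple test, at a somewhat weaker level.

**Theorem 2.** Let $P$ be any source. On the same event of probability at least $1-2^{-k}$ as in Theorem 1(a), the following holds for every $B\subseteq\Delta$, every enumerable $R\subseteq X^n$ and every integer $r\ge1$.

IF $\mu^n(R)\le2^{-r}$ for all $\mu\in B$, and $x\in R$,

THEN

$$\Pi(B\mid x)\le C\,2^{\,s+K(R,r\mid n)-r}. \tag{8}$$

*Proof.* Let $q_j$ be the restriction of $\nu_j^n$ to $R$, cut off at $2^{-r}$. Then $2^r\sum_jw_jq_j$ is a semimeasure enumerated from $R$, $r$ and $n$. If $\bar\nu_j\in B$, then $\nu_j^n(R)\le\bar\nu_j^n(R)\le2^{-r}$, so nothing is cut off. By (2),

$$\xi_B(x)\le C\,2^{K(R,r\mid n)-r}\,m_n(x)\qquad(x\in R).$$

For good $x$, (7) applied to the property $\Delta$ gives $m_n(x)\le C2^s\xi(x)$. ∎

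### 3.3. Credible intervals

Let $T:\Delta\to[0,1]$ be *computable*, in the sense that $\{T<a\}$ and $\{T>a\}$ are effectively open uniformly in the rational $a$. Its credible interval with tails $\gamma$ is $I(x)=[I_-,I_+]$, where

$$I_-=\inf\{t:\Pi(T\le t\mid x)\ge\gamma\},\qquad I_+=\sup\{t:\Pi(T\ge t\mid x)\ge\gamma\}.$$

Up to $1/n$ at the ends, this interval covers the true value and lies inside every simple confidence interval of sufficiently high level.

**Corollary 1.** There are constants $C_1,C_2$ with the following property. Let $n\ge2$, $\Lambda=K(T)+k+\log n$ and $\gamma=2^{-C_1\Lambda}$. For every source $P$, with probability at least $1-2^{-k}$:

(a) $T(P)$ is within $1/n$ of $I(x)$.

(b) $I(x)$ lies in the $1/n$-neighborhood of $J(x)$, for every computable rule $J$ giving intervals with rational ends in $[0,1]$ such that, for some integer $r\ge C_2(\Lambda+K(J))$,

$$\mu^n\{x':T(\mu)\notin J(x')\}\le2^{-r}\qquad\text{for all }\mu\in\Delta.$$

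*Proof.* Let $x$ be good. We treat lower ends, the upper ends being symmetric.

For (a), let $a$ be the least multiple of $1/n$ exceeding $T(P)$. The property $\{T<a\}$ is true and has complexity at most $K(T)+2\log n+C$ given $x$. By (6) its posterior is at least $\gamma$, if $C_1$ is large enough. So $I_-\le a\le T(P)+1/n$.

For (b), let $a$ be the greatest multiple of $1/n$ strictly below the lower end $J_-(x)$. If $a<0$ there is nothing to prove. Otherwise apply Theorem 2 to $B=\{T\le a\}$ and $R=\{x':J_-(x')>a\}$. Here

$$K(R,r\mid n)\le K(J)+2\log n+2\log r+C.$$

For large enough $C_2$ we get $\Pi(T\le a\mid x)<\gamma$. So $I_-\ge a\ge J_-(x)-1/n$. ∎

The comparison in (b) is made on the observed sample. If some simple rule certifies a short interval on this sample, the credible interval is short too. The change of level is essential to the statement: we do not claim that a 95% credible interval has 95% coverage.

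## 4. CONVERGENCE THEOREMS

### 4.1. Estimation

Let $d$ be a pseudometric on $\Delta$ whose values on $\Delta_0\times\Delta_0$ are computable. It may compare a single quantity, as $|T(\mu)-T(\mu')|$ does, or a whole family of probabilities. No continuity is assumed.

An estimator with error at most $\varepsilon/2$ confines the source to a set of diameter at most $\varepsilon$. If *any* method can do this reliably, the posterior does nearly as well, although its definition does not involve $d$.

**Theorem 3.** Let $\varepsilon>0$ be rational and let $k,r\ge1$ be integers.

IF there are sets $S(x)\subseteq\Delta$, $x\in X^n$, computable or not, of $d$-diameter at most $\varepsilon$, with

$$\mu^n\{x:\mu\notin S(x)\}\le4^{-r}\qquad\text{for all }\mu\in\Delta, \tag{9}$$

THEN for every source $P$, with probability at least $1-2^{-k}$,

$$\Pi\big(\{\mu:d(\mu,P)>8\varepsilon\}\mid x\big)\le C\,2^{\,k+K(d,\varepsilon,n,k,r)-r}. \tag{10}$$

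**Corollary 2.** Suppose that with $n_0$ examples, some sets of $d$-diameter at most $\varepsilon$ cover every source with probability at least $2/3$. If

$$n\ge C\,n_0\,\big(K(d,\varepsilon)+k+\log n\big),$$

then for every source $P$, with probability at least $1-2^{-k}$, the posterior puts mass at least $1-2^{-k}$ within $d$-distance $8\varepsilon$ of $P$.

The logarithmic factor disappears when the best estimators are already very reliable. For example, consider the entropy of a feature with $q$ values, computed by a fixed program from the string and $q$. For a fixed accuracy there are estimators that use $n=O(q/\log q)$ examples and fail with probability at most $e^{-\sqrt n}$ for large $q$ [16]. By Theorem 3 the posterior also finds the entropy from $O(q/\log q)$ examples, when most of the $q$ values have not been seen.

### 4.2. Convergence proof

Theorem 2 is not enough here, since $S$ may have no description. We use $S$ only to show that the mixture seldom puts much weight on two distant groups of hypotheses at once. That event can be enumerated without knowing $S$.

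We may assume $r>k$, since otherwise (10) is trivial.

*Step 1: a two-point argument.* We have $d(\mu,\mu')\le\varepsilon$ in each of two cases:

- $\mu^n\ge2^{-r}\mu'^n$;
- $\mu^n$ and $\mu'^n$ differ by at most $1/2$ on every event.

In both cases (9) shows that, with positive $\mu'^n$-probability, $S(x)$ contains both $\mu$ and $\mu'$.

*Step 2: heavy and light indices.* Call $j$ *heavy* if $|\nu_j|^n>2^{-r}$, and *light* otherwise. The heavy indices can be enumerated. For heavy $j$, take the first stage of $\nu_j$ that shows it to be heavy, and normalize it to get $\sigma_j\in\Delta_0$. Then $\bar\nu_j^n\ge2^{-r}\sigma_j^n$, so

$$d(\bar\nu_j,\sigma_j)\le\varepsilon. \tag{11}$$

Let $q_j$ be $\nu_j^n$ cut off at $2^{-r}$, and put $\ell=\sum_jw_jq_j$. Then $\ell$ is enumerable and has mass at most $2^{-r}$. The light indices contribute at most $\ell(x)$ to $\xi(x)$.

*Step 3: distant groups.* Call finite sets $A,A'$ of heavy indices *separated* if $d(\sigma_i,\sigma_j)>3\varepsilon$ for all $i\in A$ and $j\in A'$. Define the enumerable function

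$$u(x)=\sup_{A,A'\text{ separated}}\ \min\Big(\sum_{i\in A}w_i\nu_i^n(x),\ \sum_{j\in A'}w_j\nu_j^n(x)\Big).$$

If $\bar\nu_i$ and $\bar\nu_j$ both lie in $S(x)$, then $d(\sigma_i,\sigma_j)\le3\varepsilon$ by (11). So in any separated pair, one of the two sets has all its hypotheses outside $S(x)$. Consequently

$$\sum_xu(x)\le\sum_{j\text{ heavy}}w_j\,\bar\nu_j^n\{x:\bar\nu_j\notin S(x)\}\le4^{-r}.$$

Thus $\rho=2^{r-1}(u+\ell)$ is a semimeasure on $X^n$, enumerated from $(d,\varepsilon,n,r)$.

*Step 4: weight near the source.* Compute $d(\tau,\sigma)$ to within $\varepsilon/2$, and put $\tau\sim\sigma$ if the result is at most $3\varepsilon/2$. Distance at most $\varepsilon$ implies this relation, and the relation implies distance at most $2\varepsilon$.

Apply the lemma with this $\rho$, with $p_\sigma=\sigma^n$, $\alpha=2^{-k}$ and $G_x=S(x)\cap\Delta_0$. Condition (i) follows from the diameter bound, and (ii) from (9).

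Let $N=\{\mu:d(\mu,P)\le3\varepsilon\}$, and let $E$ be the set of $x$ with

$$\sum_{\tau\in N\cap\Delta_0}\pi(\tau)\tau^n(x)<\frac\alpha4\rho(x).$$

If $\sigma\in\Delta_0$ is close enough to $P$ in total variation, then $d(\sigma,P)\le\varepsilon$ by Step 1. Every $\tau\sim\sigma$ then lies in $N$, so $E\subseteq D_\sigma$ and $\sigma^n(E)\le\alpha$. Letting $\sigma\to P$ gives $P^n(E)\le2^{-k}$. For $x\notin E$, (4) gives

$$u(x)+\ell(x)\le\beta\,\xi_N(x),\qquad\beta=C\,2^{\,k+K(d,\varepsilon,n,k,r)-r}. \tag{12}$$

*Step 5: weight far from the source.* Let $x\notin E$. We may assume $\beta<1$. Note that $\xi_N(x)>0$, since $N$ contains all rational distributions close enough to $P$.

Let $W$ be the contribution to $\xi(x)$ of the heavy indices with $\bar\nu_i\in N$. Let $W'$ be that of the heavy indices with $d(\bar\nu_j,P)>8\varepsilon$. By (11), any finite subsets of these two groups are separated, so $u(x)\ge\min(W,W')$.

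By (12), $W\ge\xi_N(x)-\ell(x)>u(x)$. Hence $W'\le u(x)$. All the indices farther than $8\varepsilon$ from $P$ therefore contribute at most $u(x)+\ell(x)\le\beta\,\xi(x)$. This proves Theorem 3. ∎

For Corollary 2, divide the sample into $t=\lfloor n/n_0\rfloor$ blocks of size $n_0$. Let $S(x)$ consist of the distributions covered in more than half of the blocks. Any two of them are covered in a common block, so $S(x)$ has diameter at most $\varepsilon$. By Hoeffding's inequality it misses the source with probability at most $e^{-t/18}$.

Choose the integer $r$ to be about a large constant multiple of $K(d,\varepsilon)+k+\log n$. Then the right side of (10) is at most $2^{-k}$, and the assumption on $n$ gives (9). ∎

The proofs of Theorems 1–3 hold relative to any oracle. Any countable collection of open properties and pseudometrics is effective relative to some oracle. So for each such collection, computable or not, one prior has all these guarantees.

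### 4.3. Prediction

The probability given in [1] to a new string $y$ is

$$\xi(y\mid x)=\frac{\xi(x_1,\dots,x_n,y)}{\xi(x)}=\sum_j\Pi(j\mid x)\,\nu_j(y).$$

For averages under this distribution we can replace $\log n$ by $\log\log n$, and we need no source at all.

**Theorem 4.** Let $x\in X^n$ be any data, with $n\ge4$.

(a) If $L$ is an enumerable language containing $x_1,\dots,x_n$, then

$$\sum_{y\in L}\xi(y\mid x)\ge1-C\,\frac{K(L)+\log\log n}{n}. \tag{13}$$

(b) If $f:X\to[0,1]$ is computable with rational values, and $\hat f=\frac1n\sum_if(x_i)$, then

$$\Big|\sum_yf(y)\,\xi(y\mid x)-\hat f\,\Big|\le C\sqrt{\frac{K(f)+\log\log n}{n}}. \tag{14}$$

The idea is that a hypothesis which misfits a simple statistic can be cheaply changed into a much likelier one. A similar idea connects loss minimization with calibration in [22].

*Proof.* Suppose a fixed algorithm enumerates a semimeasure $\nu'_j$ from $j$ and a parameter $z$. These semimeasures have distinct indices of complexity at most $K(j)+K(z)+C$. Hence

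$$\sum_jw_j\,(\nu'_j)^n(x)\le C\,2^{K(z)}\,\xi(x). \tag{15}$$

Below, $\lambda$ is a power of two in $[1/n,1]$, so $K(\lambda)\le2\log\log n+C$.

For (a), let $\nu'_j$ be $(1+\lambda)\nu_j$ restricted to $L$ and cut off at 1. Nothing is cut off if $\nu_j(L)\le1-\lambda$. With $H=C2^{K(L)}\log^2n$, (15) gives

$$\Pi\big(\{j:\nu_j(L)\le1-\lambda\}\mid x\big)\le H(1+\lambda)^{-n}\le He^{-n\lambda/2}. \tag{16}$$

Let $\lambda_0$ be the least power of two with $n\lambda_0/2\ge1+\ln H$. If $\lambda_0>1$, (13) is trivial. Otherwise apply (16) at each $\lambda=2^i\lambda_0\le1$. The posterior mean of $1-\nu_j(L)$ is at most

$$\lambda_0+\sum_{i\ge0}2^i\lambda_0\,e^{-2^i}\le2\lambda_0,$$

which proves (13).

For (b), write $\nu f=\sum_y\nu(y)f(y)$ and take $\lambda\le1/4$. Call $j$ *full* if $|\nu_j|>1-\lambda$. Wait for a stage $\sigma$ of $\nu_j$ with $|\sigma|>1-\lambda$. When it appears, put $a=\sigma f+\lambda$ and enumerate

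$$\nu'_j(y)=\nu_j(y)\big(1+\lambda(f(y)-a)\big).$$

If $j$ is not full, $\nu'_j=0$. For full $j$ we have $\bar\nu_jf\le a\le\nu_jf+\lambda$, so $|\nu'_j|\le1$. Since $|f-a|\le5/4$ and $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$(\nu'_j)^n(x)\ge\nu_j^n(x)\,e^{n\lambda Z_j},\qquad Z_j=\hat f-\nu_jf-3\lambda.$$

Put $Z_j=0$ for the other indices, and now let $H=C2^{K(f)}\log^2n$. By (15),

$$\sum_j\Pi(j\mid x)\,e^{n\lambda Z_j}\le H+1. \tag{17}$$

Apply Jensen's inequality to (17), and use (16) with $L=X$ for the indices that are not full. This gives

$$\hat f-\sum_yf(y)\xi(y\mid x)\le3\lambda+\frac{\ln(H+1)}{n\lambda}+He^{-n\lambda/2}.$$

Let $\kappa=K(f)+\log\log n$, so that $\ln(H+1)\le C\kappa$. We may assume that $\kappa/n$ is below a small constant, since otherwise (14) is trivial. Choose $\lambda$ between $\sqrt{\kappa/n}$ and $2\sqrt{\kappa/n}$. The second term is at most $C\lambda$. The third is at most $e^{-n\lambda/4}\le4/(n\lambda)\le4\lambda$.

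This proves one side of (14). The other follows by using $1-f$, since $\sum_y\xi(y\mid x)\le1$. ∎

Part (a) concerns grammar discovery from positive examples. However the examples were selected, the predictor stays almost entirely inside every simple language that contains them. It may do so partly by repeating them.

Part (b) gives a convergence theorem of the classical form. For any source, the expected squared errors in the predicted mean of $f$, summed over the first $n$ examples, total at most $C(K(f)+\log\log n)\log n$.

The proof also shows that the posterior is almost surely consistent in total variation at *every* source. Fix $\lambda$, and let $f$ be the indicator of a string $y$. By (16), (17) and the strong law of large numbers, the posterior probability that $\bar\nu_j(y)\ge P(y)-5\lambda$ tends to 1. Apply this to each string of a finite set carrying nearly all of $P$, with $\lambda$ small.

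## 5. SEQUENTIAL PREDICTION

The proofs in Section 3 do not use independence. They use a dense set $\Delta_0$ with computable probabilities and distances, the continuity of $P\mapsto P^n(x)$, and the inequality $\nu_j\le\bar\nu_j$. So they apply to sequences, with these replacements.

- $\Delta$ is the set of all probability measures on infinite binary sequences, and $P^n$ is the law of the first $n$ bits.
- The distance is the sum over $n$ of $2^{-n}$ times the total variation distance between these laws.
- $\Delta_0$ consists of the rational measures supported on finitely many sequences that end in zeros.
- The $\nu_j$ are the enumerable semimeasures on the binary tree, and $\bar\nu_j$ is the normalization of [1, equation (2)], continued with fair bits where it is undefined.

Theorems 1 and 2 and Corollary 1 then hold for the posterior of the universal mixture, with any binary process as source. We make no such claim for the theorems of Section 4.

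## 6. OPERATOR INDUCTION

### 6.1. First solution

The data are now pairs $(Q_i,A_i)$ of questions and answers. The first solution of [1] treats each pair as one string and uses $\xi$. If the pairs are independent and identically distributed, Sections 3 and 4 apply unchanged to its posterior and to its prediction of the next pair. Neither the questions nor the answers need come from a computable distribution.

### 6.2. Second solution

The second solution gives each conditional semimeasure $O_j$ the posterior weight

$$\Pi_2(j\mid x)\ \propto\ a_j\prod_iO_j(A_i\mid Q_i),\qquad\sum_ja_j\le1.$$

It does not model the questions. Solomonoff closes [1] by asking whether the extra work of the first solution brings any benefit. One benefit is that Theorem 1 holds for the first solution and fails, by an exponential factor, for the second. The example is in the spirit of the argument of Robins and Ritov [23] against inference that ignores how the observations were selected.

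Let $M=10n^2$, and consider the property

$$B:\qquad\frac1M\sum_{q=1}^MO(1\mid q)<\frac23. \tag{18}$$

For a distribution on pairs, we take this to mean that each $q\le M$ has positive probability and that the conditional probabilities satisfy (18). This set is effectively open, and has bounded complexity given $n$. Let $a_*>0$ be the prior weight of the operator that always answers 1.

**Theorem 5.** For every $n$ there is a source of pairs having property $B$ for which, with probability at least $1/2$,

$$\Pi_2(B\mid x)\le\frac{20}{a_*}\Big(\frac23\Big)^n\qquad\text{while}\qquad\Pi(B\mid x)\ge c\,2^{-K(n)}.$$

*Proof.* Let $S$ contain half of $\{1,\dots,M\}$. Draw the question uniformly from $S$ with probability $1-1/(10n)$, and otherwise uniformly from the other half. The answer is 1 on $S$ and 0 elsewhere, so $B$ is true.

Let $E$ be the event that the $n$ questions are distinct and lie in $S$. Its probability does not depend on $S$, and is at least $1-1/10-n^2/M=4/5$.

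Choose $S$ uniformly at random. Conditionally on $E$, the questions are uniform over the $n$-tuples with distinct entries, and these make up at least half of all $M^n$ tuples. So the numerator of $\Pi_2(B\mid x)$,

$$W=\sum_{j:\ O_j\text{ satisfies (18)}}a_j\prod_iO_j(1\mid Q_i),$$

has conditional mean at most $2(2/3)^n$. Fix an $S$ for which this bound holds. By Markov's inequality, with probability at least $\frac45\cdot\frac9{10}$, the event $E$ occurs and $W\le20(2/3)^n$. On $E$ the denominator is at least $a_*$.

Theorem 1(a) with $k=3$ gives the bound on $\Pi$, except with probability $1/8$. Finally, $\frac45\cdot\frac9{10}-\frac18>\frac12$. ∎

In this example every observed answer is 1. The second solution becomes exponentially sure that most answers are 1. The first also considers that the questions may have been drawn mostly from among those with answer 1. By Theorem 1, it keeps comparable weight on every simple open property that is in fact true.
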